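\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{\mathrm{d_H}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\Cw}{C_{\mathrm{w}}}
\newcommand{\Ca}{C_{\mathrm{a}}}
\newcommand{\Cl}{C_{\mathrm{lin}}}

\begin{document}

\title{On Storing Sparse Binary Signals with Local Updates:\\ The Exact Cost of Achieving Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector of $M$ i.i.d.\ bits, with $k$ ones on average, is to be stored in $n$ power-constrained Gaussian memory cells of capacity $C$ and read back with vanishing bit error rate. The stored word is a function of the vector, and flipping one bit should alter as few cells as possible. For $k\to\infty$ and $k/M\to0$, we determine this number over all encoders that operate at the Shannon limit $n\sim k\log(M/k)/C$. It is $(\kappa^*+o(1))\log(M/k)/C$ in the worst case, where $\kappa^*\approx1.494$ is defined by a differential equation and does not depend on the signal-to-noise ratio (SNR). On average it is $(1+o(1))\log(M/k)/C$. Sparse sensing matrices, which have been proposed for this task, cannot reach the Shannon limit at any constant multiple of this cost. Below capacity, we find the tradeoff between rate and update cost to first order at high SNR. For binary-input symmetric cells and average cost we find it exactly. The converse for Gaussian cells rests on a new isoperimetric inequality for families of disjoint subsets of the hypercube.
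\end{abstract}

\section{Introduction}

Data that is kept in a noisy memory has to be compressed and protected against errors, and it also has to be modified from time to time. These requirements pull in opposite directions. A good source code followed by a good channel code uses the smallest possible number of cells, but it typically spreads a change in one input bit over the whole memory.

Romanov and Ordentlich~\cite{RO21} raised this problem for sparse binary vectors, in the course of their work on unsourced random access. They formulated it as joint source-channel coding: a sparse $\vx\in\{0,1\}^M$ is written to $n$ cells, each cell is read with additive Gaussian noise, and distortion is measured in Hamming distance. They suggested storing $A\vx$, where $A$ is a sensing matrix with sparse columns, so that an update touches only the support of one column. This leads to two questions. Can local updates be had at no loss in the number of cells? If so, how local can they be?

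Update efficiency has mostly been studied for channel coding and for compression separately. For uniformly distributed messages, codes with logarithmic update cost achieve the capacity of the binary erasure and symmetric channels, and this order is necessary for vanishing block error probability~\cite{ASV10,MCW14}. In compression, Montanari and Mossel~\cite{MM08} showed that nonlinear sparse-graph codes can overcome Gallager's bound on sparse linear codes, and reach the entropy for a dense set of sources. Rates close to the entropy can also be combined with local decoding and local updates~\cite{VT20,VCT20}. A related line of work concerns history-independent data structures~\cite{NT01}, and bounds the number of items that must be moved when whole items are assigned to memory locations~\cite{BKPTW22,Kus23}. To the best of our knowledge, these works do not determine the leading constant of the update cost for a sparse source at the Shannon limit.

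In this paper we determine that constant, allowing the encoder to be an arbitrary function of $\vx$. We use the Bernoulli prior and the bit error rate of~\cite{RO21}, with expected sparsity $k\to\infty$ and $k/M\to0$. The natural unit for the update cost is $n/k$, the number of cells per stored item.
\begin{itemize}
\item \textbf{The cost of capacity.} The Shannon limit of Gaussian cells is achievable with worst-case cost $(\kappa+o(1))n/k$ if and only if $\kappa\ge\kappa^*\approx1.494$. With average cost, the condition is $\kappa\ge1$. For linear encoders no finite $\kappa$ suffices.
\item \textbf{Rates below capacity.} For every $\kappa$, we find the limiting fraction of capacity that is achievable as the SNR grows. It is $\min\{\kappa,1\}$ for average cost, and the solution $\Gamma(\kappa)$ of an explicit differential equation for worst-case cost.
\item \textbf{Binary cells.} For every binary-input symmetric memory, we find the entire tradeoff between rate and average cost. It is attained by a group testing encoder.
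\end{itemize}

Our encoder for Gaussian cells borrows its outline from the grant-based random access scheme of~\cite{RO21}: short prefixes are conveyed first, they determine a schedule, and the remaining bits are conveyed by point-to-point codes. In that scheme the schedule comes from perfect hashing~\cite{KY21}. We need a schedule that changes very little when an item arrives. We obtain one from MinHash, or rendezvous hashing~\cite{Bro97,TR98}, by adding a threshold that grows with the load. The main work is to show that no encoder of any kind does better. MinHash has known optimality properties among rules that must output an element of the input set~\cite{BGHKRS20}, but a memory cell may hold an arbitrary function of that set. We handle arbitrary functions through an isoperimetric inequality.

Section~\ref{sec:main} sets up the model, states the results, and presents the encoder and the converse. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:conclusion} discusses what remains open. The remaining proofs are in the appendices.

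\section{Storage of Binary Signals with Local Updates}\label{sec:main}

All logarithms are natural. The signal $\vx\in\{0,1\}^M$ has i.i.d.\ $\mathrm{Bernoulli}(\rho)$ entries, where $\rho=k/M$. We let $M\to\infty$, along any sequence, with
\begin{equation}\label{eq:regime}
k\to\infty,\qquad L:=\log(M/k)\to\infty .
\end{equation}
An encoder is any map $f=(f_1,\dots,f_n):\{0,1\}^M\to\RR^n$ with $\Expt\|f(\vx)\|^2\le nP$. The decoder observes
\[
\vy=f(\vx)+\sigma\vz,\qquad \vz\sim\mathcal N(0,I_n),
\]
and outputs $\widehat{\vx}(\vy)\in\{0,1\}^M$. The parameters $P,\sigma>0$ are fixed, and $C=\frac12\log(1+P/\sigma^2)$. The rate of the scheme is $kL/n$, and its bit error rate is
\[
\BER=\frac1k\sum_{i=1}^M\Pr(\widehat x_i\ne x_i).
\]
Write $\vx^{i\to b}$ for $\vx$ with its $i$th entry set to $b$, and $\dH$ for the number of coordinates in which two vectors differ. The worst-case and average update costs are
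\[
\nu=\max_{\vx\in\{0,1\}^M}\max_i\ \dH\big(f(\vx^{i\to0}),f(\vx^{i\to1})\big),\qquad
\bar\nu=\frac1M\sum_{i=1}^M\Expt\,\dH\big(f(\vx^{i\to0}),f(\vx^{i\to1})\big).
\]
When $f(\vx)=A\vx$, these are the largest and the average column weight of $A$.

For $\kappa>0$, let $\Cw(\kappa)$ be the supremum of $\liminf kL/n$ over all sequences of schemes with $\BER\to0$ and $\limsup k\nu/n\le\kappa$. Define $\Ca(\kappa)$ in the same way, with $\bar\nu$ in place of $\nu$. Define $\Cl(\kappa)$ like $\Ca(\kappa)$, but allowing only encoders of the form $f(\vx)=A\vx+\bm b$, with arbitrary real $A$ and $\bm b$.

The answer is expressed through the increasing convex function
\[
\psi(y)=y+(1-y)\log(1-y),\qquad 0\le y\le1,\qquad\psi(1)=1 .
\]

\begin{Lemma}\label{lem:ode}
The initial value problem
\begin{equation}\label{eq:ode}
\Gamma'(\kappa)=1-\frac{\psi(\Gamma(\kappa))}{\kappa},\qquad\Gamma(0)=0,
\end{equation}
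has a unique solution up to the first point $\kappa^*$ at which $\Gamma=1$. The solution is increasing, satisfies $\Gamma(\kappa)\le\kappa$, and $1<\kappa^*\le2$.
\end{Lemma}

The proof appears in Section~\ref{sec:proof-ode}. We set $\Gamma(\kappa)=1$ for $\kappa>\kappa^*$. Our main result is the following.

\begin{Theorem}\label{thm:main}
Assume~\eqref{eq:regime} and let $\kappa>0$.
\begin{enumerate}[label=(\alph*)]
\item $\Cw(\kappa)=C$ if and only if $\kappa\ge\kappa^*$, and $\Ca(\kappa)=C$ if and only if $\kappa\ge1$. Moreover, $\Cl(\kappa)<C$ for every $\kappa$.
\item With $\Delta=2\log(2+C)+5$,
\begin{align*}
\Gamma(\kappa)\,C\le\Cw(\kappa)&\le\Gamma(\kappa)\,C+\Delta,\\
\min\{\kappa,1\}\,C\le\Ca(\kappa)&\le\min\{\kappa,1\}\,C+\Delta,\\
\Cl(\kappa)&\le(1-e^{-\kappa})\,C+\Delta .
\end{align*}
\end{enumerate}
\end{Theorem}

At the Shannon limit $n/k=(1+o(1))L/C$. Part~(a), together with a diagonal argument, therefore says that the smallest worst-case and average costs of capacity-achieving schemes are
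\[
\nu=(\kappa^*+o(1))\,\frac{\log(M/k)}{C},\qquad \bar\nu=(1+o(1))\,\frac{\log(M/k)}{C}.
\]
Part~(b) shows that $\Cw(\kappa)/C\to\Gamma(\kappa)$ and $\Ca(\kappa)/C\to\min\{\kappa,1\}$ as $P/\sigma^2\to\infty$.

Equation~\eqref{eq:ode} has a simple interpretation. Insert the items one at a time, starting from $\vx=\bm0$. By the time $k$ items are present, essentially every cell must be in use. Each insertion can spend its budget on bringing new cells into use, but it must also overwrite some that are in use already, since the stored word cannot depend on the order of arrival. The term with $\psi$ is the unavoidable cost of this overwriting.

\subsection{Encoders from rendezvous hashing}\label{sec:encoder}

We first describe the schedule. Fix an integer $K\ge2$ and positive thresholds $\theta_1,\theta_2,\dots$, and draw i.i.d.\ exponential variables $E_1,\dots,E_{K^2}$ of mean one. They define a random \emph{rule} $g$ on subsets $T\subseteq[K^2]$:
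\[
g(T)=\begin{cases}\arg\min_{u\in T}E_u&\text{if $T\neq\emptyset$ and }\min_{u\in T}E_u\le\theta_{|T|},\\ \text{blank}&\text{otherwise.}\end{cases}
\]
Put $\gamma_m=1-e^{-m\theta_m}$. If $|T|=m$, then $\Pr(g(T)=u)=\gamma_m/m$ for every $u\in T$. We use two choices of thresholds.
\begin{itemize}
\item For worst-case cost, take $0<\kappa<\kappa^*$, $\gamma=\Gamma(\kappa)$ and $\zeta=-\log(1-\gamma)$. For $m\le K$ define $\theta_m$ by $\gamma_m=\Gamma(\kappa m/K)$. For $m>K$ let $\theta_m=\theta_K=\zeta/K$.
\item For average cost, take $0<\kappa<1$, $\gamma=\kappa$ and $\zeta=-\log(1-\gamma)$. Let $\theta_m=\zeta/K$ for all $m$.
\end{itemize}

\begin{Lemma}\label{lem:schedule}
With the worst-case thresholds, for every $T\subseteq[K^2]$ and $u\notin T$,
\[
\Pr\big(g(T)\ne g(T\cup\{u\})\big)\le\frac{\kappa}{K}+\frac{\zeta^2}{K^2}.
\]
\end{Lemma}

The proof appears in Section~\ref{sec:proof-schedule}. There are finitely many events of the forms $\{g(T)=u\}$ and $\{g(T)\ne g(T\cup\{u\})\}$. By the law of large numbers, we can fix realizations $g_1,\dots,g_S$ of $g$ among which the frequency of each such event is within a factor $1\pm1/K$ of its probability. This list does not depend on $M$.

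Given a target rate $0<R<\gamma C$, choose $P'<P''<P$ with $R<\frac\gamma2\log(1+P'/\sigma^2)$. The encoder is built as follows.
\begin{itemize}
\item \textbf{Classes and blocks.} Let $B=\lceil k/K\rceil$. Split $[M]$ into $BK^2$ classes whose sizes differ by at most one, and group them into $B$ blocks of $K^2$ classes. Number the entries of each class consecutively from $1$, and let $W$ be the largest class size. In a given block, let $T\subseteq[K^2]$ be the set of classes on which $\vx$ is nonzero. For $u\in T$, let $w_u\in[W]$ be the position of the first one in class $u$.
\item \textbf{Header.} Each block has $K^2$ header cells. The $u$th of them stores $L^{1/4}$ if $u\in T$, and $0$ otherwise.
\item \textbf{Codebook.} Each block also has $N=S\lceil KL/(RS)\rceil$ data cells, divided into $S$ equal slots. Draw codewords $\bm c(1),\dots,\bm c(W)\in\RR^N$ with i.i.d.\ $\mathcal N(0,P')$ entries, and cut each into $S$ corresponding segments. Replace by zero any segment whose energy exceeds $P''N/S$.
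\item \textbf{Data.} If $g_r(T)=u$, we say that $u$ owns slot $r$, and the slot stores the $r$th segment of $\bm c(w_u)$. If $g_r(T)$ is blank, the slot stores zeros.
\end{itemize}
The decoder thresholds the header to learn $T$, and hence the owner of every slot. For each $u\in T$ it decodes $w_u$ from the slots owned by $u$, by maximum likelihood with respect to the codebook before truncation. It outputs the vector with ones at the decoded positions.

\begin{Lemma}[Achievability]\label{lem:achieve}
For every $\kappa>0$, we have $\Cw(\kappa)\ge\Gamma(\kappa)C$ and $\Ca(\kappa)\ge\min\{\kappa,1\}C$.
\end{Lemma}

The proof, in Section~\ref{sec:proof-achieve}, lets $M\to\infty$ first and then $K\to\infty$. These encoders meet the power constraint for every $\vx$, so Theorem~\ref{thm:main} also holds under that stronger constraint.

\subsection{An isoperimetric inequality}

We now turn to arbitrary encoders. The level sets of a single cell $f_j$ are disjoint subsets of the hypercube. The next theorem bounds from below the rate at which inserting a one moves a point out of its set. For a nonnegative vector $a$, write $|a|$ for the sum of its entries and $\|a\|$ for its Euclidean norm.

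\begin{Theorem}\label{thm:iso}
Let $\vx\in\{0,1\}^M$ have i.i.d.\ $\mathrm{Bernoulli}(p)$ entries, $0<p<1$. Let $A_1,\dots,A_q$ be disjoint subsets of $\{0,1\}^M$. Put $a_c=\Pr(\vx\in A_c)$ and $d=|a|-\|a\|$. Then
\begin{equation}\label{eq:iso}
p\sum_{i=1}^M\sum_{c=1}^q\Pr\big(\vx^{i\to0}\in A_c,\ \vx^{i\to1}\notin A_c\big)\ \ge\ d+(1-|a|)\log(1-d)\ \ge\ \psi(|a|)-\|a\| .
\end{equation}
\end{Theorem}

The proof appears in Section~\ref{sec:proof-iso}. It follows Bobkov's method~\cite{Bob97} of proving a two-point inequality and inducting on the dimension. The new ingredient is the function in the middle of~\eqref{eq:iso}.

The inequality is asymptotically tight for every value of $|a|$. To see this, let $A_c$ be the event that the first one of $\vx$ is at position $c$, and let $p\to0$ with $pq\to\zeta$. Then $\|a\|\to0$ and $|a|\to1-e^{-\zeta}$, while the left side tends to $\int_0^\zeta te^{-t}dt=\psi(1-e^{-\zeta})$.

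When the sets are all the level sets of a function, the left side of~\eqref{eq:iso} is the expected number of ones in $\vx$ whose deletion changes the function. The theorem bounds it below by $1-\|a\|$, and MinHash has at most one such element. In this sense MinHash is asymptotically the least sensitive of \emph{all} hash functions of a random set with vanishing collision probability. The Poincar\'e inequality gives only $(1-\|a\|^2)/2$ for small $p$.

Theorem~\ref{thm:iso} implies that an encoder with a small update cost must often write one of a few special values.

\begin{Lemma}\label{lem:structure}
Let $f$ be any encoder and $0<\eta<1$. For finite sets $H_1,\dots,H_n\subset\RR$, put
\[
\bar H=\frac1n\sum_{j=1}^n|H_j|,\qquad V=\frac1n\sum_{j=1}^n\Pr\big(f_j(\vx)\notin H_j\big).
\]
Each of the following holds for a suitable choice of the sets.
\begin{enumerate}[label=(\roman*)]
\item If $k\nu/n\le\kappa$, then $\bar H\le(1+\kappa)/\eta$ and $V\le\Gamma(\kappa)+2\sqrt{\eta\kappa}$.
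\item If $k\bar\nu/n\le\kappa$, then $\bar H\le1/\eta$ and $V\le\min\{\kappa,1\}+\sqrt\eta$.
\item If $k\bar\nu/n\le\kappa$ and $f(\vx)=A\vx+\bm b$, then $\bar H=1$ and $V\le1-(1-\rho)^{\kappa/\rho}$.
\end{enumerate}
\end{Lemma}

On the other hand, a capacity-achieving encoder cannot have special values. The following lemma quantifies this. Its first part uses the familiar fact that the output of a good code is close to the capacity-achieving output distribution~\cite{SV97}.

\begin{Lemma}\label{lem:info}
Let $f$ be any encoder, and let $\bar I=\frac1n\sum_jI(f_j(\vx);y_j)$. Then $\bar I\le C$. For any finite sets $H_j$ and any $\tau>0$,
\begin{align}
(1-V)^2&\le\bar H\left(\frac{\sqrt{2\pi/P}}{\tau}+e^{\sigma^2\tau^2/2}\sqrt{2(C-\bar I)}\right),\label{eq:info1}\\
\bar I&\le VC+\log(1+\bar H)+\frac1{2e}.\label{eq:info2}
\end{align}
\end{Lemma}

Lemmas~\ref{lem:structure} and~\ref{lem:info} are proved in Sections~\ref{sec:proof-structure} and~\ref{sec:proof-info}.

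\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Lemma~\ref{lem:achieve}. For the upper bounds, consider schemes with $\delta=\BER\to0$, and let $h_b$ be the binary entropy function. Since the channel is memoryless and the entries of $\vx$ are independent, Fano's and Jensen's inequalities give
\begin{equation}\label{eq:fano}
n\bar I\ge I(\vx;\vy)\ge M\big(h_b(\rho)-h_b(\delta\rho)\big)\ge kL-\delta k\big(L+\log(e/\delta)\big)=(1-o(1))\,kL .
\end{equation}
It therefore suffices to bound $\limsup\bar I$. In particular, all three capacities are at most $C$.

Let $\gamma$ stand for $\Gamma(\kappa)$, $\min\{\kappa,1\}$ or $1-e^{-\kappa}$, according to the capacity considered. If $\gamma=1$ there is nothing more to prove, so suppose $\gamma<1$. In the worst-case setting this implies $\kappa<2$. In all three settings, Lemma~\ref{lem:structure} then provides, for every fixed $\eta$ and all large $M$, sets with
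\[
\bar H\le3/\eta,\qquad V\le\gamma+3\sqrt\eta+o(1).
\]
For part (a), choose $\eta$ so that $1-V\ge(1-\gamma)/2$ for large $M$. The expression in parentheses in~\eqref{eq:info1} is then at least $\eta(1-\gamma)^2/12$. Fix $\tau$ so large that its first term is at most half of this number. It follows that $C-\bar I$ is bounded below by a positive constant that depends only on $\gamma$, $P$ and $\sigma$.

For part (b), take $\eta=(2+C)^{-2}$ in~\eqref{eq:info2}. This gives
\[
\limsup\bar I\le\gamma C+3+\log4+2\log(2+C)+\frac1{2e}\le\gamma C+\Delta.\qedhere
\]
\end{proof}

\subsection{Binary cells}

Suppose now that each cell holds one bit and is read through a binary-input memoryless output-symmetric channel of positive capacity. There is no power constraint, and the other definitions are unchanged. Examples include noiseless bits, the binary symmetric channel, and antipodal levels in Gaussian noise. Let $\mathcal I(p)$ be the mutual information of the channel for a $\mathrm{Bernoulli}(p)$ input.

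\begin{Theorem}\label{thm:binary}
Assume~\eqref{eq:regime}. For binary cells and every $\kappa>0$, we have $\Ca(\kappa)=\mathcal I(p)$, where $p\in(0,\frac12]$ solves
\[
(1-p)\log\frac1{1-p}=\min\Big\{\kappa,\frac{\log2}{2}\Big\}.
\]
\end{Theorem}

The proof appears in Appendix~\ref{sec:binary}. For noiseless bits, the theorem says that compression to the entropy with vanishing $\BER$ costs $(\frac12+o(1))\log(M/k)$ bit flips per update on average. The data cells of the optimal encoder hold a Boolean OR of sparse random patterns, as in a Bloom filter~\cite{Blo70} or in group testing~\cite{AJS19}.

\section{Numerical values}\label{sec:num}

Numerical integration of~\eqref{eq:ode} gives $\kappa^*\approx1.494$ and the values in Table~\ref{tab}. None of the proofs use these values. For small $\kappa$, we have $\Gamma(\kappa)=\kappa-\kappa^2/4+O(\kappa^3)$, while $1-e^{-\kappa}=\kappa-\kappa^2/2+O(\kappa^3)$. The loss due to linearity grows with the rate. At the cost for which our encoder reaches capacity, every sparse matrix forfeits more than $22\%$ of it in the high-SNR limit.

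\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
Normalized update cost $\kappa$&$0.25$&$0.5$&$0.75$&$1$&$1.25$&$\kappa^*$\\
\midrule
Any encoder, average cost&$0.250$&$0.500$&$0.750$&$1$&$1$&$1$\\
Any encoder, worst-case cost&$0.235$&$0.441$&$0.620$&$0.773$&$0.901$&$1$\\
Linear encoders (upper bound)&$0.221$&$0.393$&$0.528$&$0.632$&$0.713$&$0.776$\\
\bottomrule
\end{tabular}
\caption{Fraction of the capacity of Gaussian cells that can be attained as $P/\sigma^2\to\infty$.}
\label{tab}
\end{table}

\section{Conclusion and additional discussion}\label{sec:conclusion}

We have found the asymptotically exact update cost of storing a sparse Bernoulli vector in Gaussian cells at the Shannon limit, both in the worst case and on average, and shown that attaining it requires a nonlinear encoder. Several questions remain.

\textbf{The full tradeoff at finite SNR.} Below the thresholds $\kappa^*$ and $1$, Theorem~\ref{thm:main} determines $\Cw$ and $\Ca$ only up to the additive term $\Delta$. An exact formula seems to require a version of Theorem~\ref{thm:iso} that is tight for sets of any size. For a partition with $a_1\ge a_2\ge\cdots$, we conjecture that the best lower bound valid for all $p$ is $-\sum_ca_c\log(a_1+\dots+a_c)$. We have proved this for two parts, in Appendix~\ref{sec:binary}, and in the limit of small parts. The worst-case cost for binary cells is also open.

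\textbf{Stronger notions of reliability.} Our converses apply equally to schemes that recover all of $\vx$ with high probability and have vanishing $\BER$. Our constructions guarantee only a vanishing $\BER$. They are asymptotic, and we make no claim about their performance at short lengths.

\textbf{History-dependent encoders.} As in~\cite{RO21}, the stored word here is determined by $\vx$. A memory whose content may depend on the order of past updates lies outside this model, and our lower bounds do not apply to it.

\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:ode}}\label{sec:proof-ode}

On $[0,1]$ we have $\psi(y)=\sum_{m\ge2}\frac{y^m}{m(m-1)}\le y^2$. Extend $\psi$ by $0$ to the left and by $1$ to the right. The function $1-\psi(\min\{y,\kappa\})/\kappa$, defined as $1$ at $\kappa=0$, is continuous on $[0,\infty)\times\RR$ and takes values in $[0,1]$. Peano's theorem gives a global solution of the equation with this right side, starting at $0$. It satisfies $0\le\Gamma'\le1$, hence $\Gamma(\kappa)\le\kappa$, and so it solves~\eqref{eq:ode}. Since $\psi$ is nondecreasing, the squared difference of two solutions is nonincreasing, which gives uniqueness.

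As long as $\Gamma<1$, we have $\psi(\Gamma)<\kappa$ for $\kappa>0$, so $\Gamma'>0$. We also have $(\kappa\Gamma)'=\kappa+\Gamma-\psi(\Gamma)\ge\kappa$, so $\Gamma\ge\kappa/2$ and $\kappa^*\le2$. Finally, $\Gamma'<1$ for $\kappa>0$, so $\kappa^*>1$. \qed

\subsection{Proof of Lemma~\ref{lem:schedule}}\label{sec:proof-schedule}

We first check that the thresholds are nondecreasing. Let $Z(\xi)=-\log(1-\Gamma(\xi))$, so that $\psi(\Gamma)=\Gamma-(1-\Gamma)Z$. By~\eqref{eq:ode},
\[
\xi Z'(\xi)-Z(\xi)=\frac{\xi-\Gamma(\xi)}{1-\Gamma(\xi)}\ge0 .
\]
Thus $Z(\xi)/\xi$ is nondecreasing, and so is $\theta_m=Z(\kappa m/K)/m$ for $m\le K$. In particular, $\theta_m\le\zeta/K$ for all $m$.

Let $m=|T|$, and let $\pi_m$ be the probability in the lemma. For $m=0$ we have $\pi_0=\gamma_1\le\kappa/K$. For $m\ge K$ the threshold does not move, so the output changes only if it becomes $u$. Since $(1-e^{-m\theta})/m$ decreases with $m$,
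\[
\pi_m=\frac{\gamma_{m+1}}{m+1}\le\frac{\gamma_K}{K}\le\frac\kappa K .
\]

Now let $1\le m<K$. The output is unchanged in exactly two disjoint cases. In the first, the minimum over $T\cup\{u\}$ exceeds $\theta_{m+1}$. In the second, this minimum is at most $\theta_m$ and is attained in $T$. Hence
\[
\pi_m=\gamma_{m+1}-\frac m{m+1}\big(1-e^{-(m+1)\theta_m}\big).
\]
We have $1-e^{-(m+1)\theta_m}\ge\gamma_m+(1-\gamma_m)\theta_m-\theta_m^2/2$ and $\psi(\gamma_m)=\gamma_m-(1-\gamma_m)m\theta_m$. Therefore
\[
\pi_m\le\gamma_{m+1}-\gamma_m+\frac{\psi(\gamma_m)}{m+1}+\frac{\theta_m^2}2 .
\]
Integrating~\eqref{eq:ode}, and using that $\psi\circ\Gamma$ is increasing, gives
\[
\gamma_{m+1}-\gamma_m=\frac\kappa K-\int_{\kappa m/K}^{\kappa(m+1)/K}\frac{\psi(\Gamma(\xi))}\xi\,d\xi\le\frac\kappa K-\frac{\psi(\gamma_m)}{m+1}.
\]
The last two displays prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:achieve}}\label{sec:proof-achieve}

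The capacities are nondecreasing in $\kappa$ and the claimed bounds are continuous. We may therefore assume $\kappa<\kappa^*$ or $\kappa<1$, respectively, and use the encoder of Section~\ref{sec:encoder} with any $R<\gamma C$. Below, $o(1)$ refers to $M\to\infty$ with $K$ fixed, and $o_K(1)$ denotes a quantity that does not depend on $M$ and vanishes as $K\to\infty$.

\textbf{Rate and power.} We have $n=B(K^2+N)=(1+o(1))kL/R$. For every $\vx$ and all large $M$,
\[
\|f(\vx)\|^2\le B\big(K^2\sqrt L+NP''\big)\le nP .
\]

\textbf{Occupancy.} We have $\rho W\to1/K$, and so $\log W\le L$ for large $M$. Call $m$ \emph{typical} if $|m-K|\le K^{2/3}$. For both choices of thresholds, $K\gamma_m/m=\gamma+o_K(1)$ uniformly over typical $m$.

Fix a class $u$. The size of $T\setminus\{u\}$ is independent of the entries in class $u$. It is a sum of $K^2-1$ independent indicators, each with mean $1-e^{-1/K}+o(1)$. Its mean is thus $K+O(1)$, and its variance is at most its mean. By Chebyshev's inequality, $|T\cup\{u\}|$ is typical except with probability $O(K^{-1/3})$.

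\textbf{Update cost.} Flip an entry of class $u$. Only its block is affected, and at most one header cell changes. Put $T^-=T\setminus\{u\}$ and $T^+=T\cup\{u\}$. If $g_r(T^-)=g_r(T^+)$, this common value is not $u$, and the content of slot $r$ is unchanged. With the worst-case thresholds, Lemma~\ref{lem:schedule} now gives
\[
\nu\le1+N\Big(1+\frac1K\Big)\Big(\frac\kappa K+\frac{\zeta^2}{K^2}\Big),\qquad\text{so}\qquad
\frac{k\nu}n\le\frac{K\nu}N\le\kappa+o_K(1)+o(1).
\]
With the constant thresholds, $\Pr(g(T^-)\ne g(T^+))=\gamma_m/m$, where $m=|T^+|$. The quantity $K\gamma_m/m$ is at most $\zeta$ for all $m$, and equals $\kappa+o_K(1)$ for typical $m$. Hence $k\bar\nu/n\le\kappa+o_K(1)+o(1)$. These bounds hold for every codebook.

\textbf{Errors.} The header of a given block is misread with probability $o(1)$. If $|T|$ is typical, each $u\in T$ owns at least $(\gamma-o_K(1))L/R$ cells. On these cells, the codebook before truncation is an i.i.d.\ Gaussian codebook of rate at most $R/(\gamma-o_K(1))$. For large $K$, this is below $\frac12\log(1+P'/\sigma^2)$. By the random coding theorem for the Gaussian channel, its maximum likelihood error probability, averaged over the codebook, is $o(1)$ for every message. A given codeword is affected by truncation with probability $o(1)$, since $P'<P''$ and $N/S\to\infty$. So $w_u$ is decoded correctly with probability $1-o(1)$.

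Let $X$ be the number of ones in class $u$. The decoder makes at most $X+1$ errors in this class. It makes none unless one of the following occurs:
\begin{enumerate}[label=(\roman*)]
\item $X\ge2$;
\item the header is misread;
\item $X=1$ and $|T|$ is not typical;
\item $X=1$, $|T|$ is typical, and $w_u$ is decoded incorrectly.
\end{enumerate}
The first event contributes at most $\frac32\Expt X(X-1)=O(K^{-2})$ expected errors. Outside it there are at most two errors, and the other events have total probability $O(K^{-4/3})+o(1)$. There are $(1+o(1))kK$ classes, so the mean of $\BER$ over codebooks is $O(K^{-1/3})+o(1)$. Fix a codebook that is no worse than the mean. Letting $K\to\infty$ sufficiently slowly with $M$ shows that $R$ is achievable. \qed

\subsection{Proof of Theorem~\ref{thm:iso}}\label{sec:proof-iso}

We first reduce inequalities on the hypercube to an inequality about tangents.

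\begin{Lemma}\label{lem:tensor}
Let $D\subset\RR^q$ be convex, let $\Phi:D\to\RR$ be continuous, and let $\Lambda:\RR^q\to[0,\infty)$ be convex and positively homogeneous. Suppose that at all but finitely many $a\in D$ the function $\Phi$ is differentiable and
\begin{equation}\label{eq:tangent}
\Phi(a)+\langle\nabla\Phi(a),b-a\rangle-\Phi(b)\le\Lambda(a-b)\qquad\text{for all }b\in D.
\end{equation}
Then, for every $F:\{0,1\}^M\to D$ and $\vx$ with i.i.d.\ $\mathrm{Bernoulli}(p)$ entries, $0<p<1$,
\[
\Phi(\Expt F(\vx))\le\Expt\Phi(F(\vx))+p\sum_{i=1}^M\Expt\Lambda\big(F(\vx^{i\to0})-F(\vx^{i\to1})\big).
\]
\end{Lemma}

\begin{proof}
Let $a\ne b$ and $a_t=b+e^{-t}(a-b)$, so that $\frac{d}{dt}a_t=b-a_t$. By~\eqref{eq:tangent}, for all but finitely many $t\ge0$,
\[
\frac d{dt}\Big[e^t\big(\Phi(a_t)-\Phi(b)\big)\Big]\le e^t\Lambda(a_t-b)=\Lambda(a-b).
\]
Integrate up to $t=-\log(1-p)$, and use $-(1-p)\log(1-p)\le p$. This gives
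\[
\Phi((1-p)a+pb)\le(1-p)\Phi(a)+p\Phi(b)+p\Lambda(a-b),
\]
which also holds for $a=b$ and is the case $M=1$. For general $M$, apply it with $a=\Expt F(\vx^{M\to0})$ and $b=\Expt F(\vx^{M\to1})$. Bound $\Lambda(a-b)$ by Jensen's inequality, and bound $\Phi(a)$ and $\Phi(b)$ by induction.
\end{proof}

Take $D=\{a\in[0,1]^q:|a|\le1\}$ and $\Lambda(w)=\sum_c(w_c)_+$. For $s\in[0,1]$ and $y\in[0,1)$, define
\[
Q_s(y)=y+(1-s)\log(1-y),\qquad\text{so that}\qquad Q_s'(y)=\frac{s-y}{1-y}\le1 .
\]
Let $\Phi(a)=Q_{|a|}(|a|-\|a\|)$, which is the middle expression in~\eqref{eq:iso}. It is continuous on $D$, differentiable away from $0$, and vanishes at $0$ and at the standard basis vectors. Once~\eqref{eq:tangent} is verified, the first inequality in~\eqref{eq:iso} follows from Lemma~\ref{lem:tensor} with $F=(\bm1_{A_1},\dots,\bm1_{A_q})$. The second follows from $Q_s'\le1$ and $Q_s(s)=\psi(s)$, where $Q_1(1)=1$ by continuity.

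It remains to verify~\eqref{eq:tangent} for $a\ne0$. Introduce the notation
\[
h=\|a\|,\quad d=|a|-h,\qquad s=|b|,\quad h'=\|b\|,\quad d'=s-h',
\]
\[
v=\sum_c(b_c-a_c)_+,\qquad\ell=\sum_c(a_c-b_c)_+,\qquad r=\frac h{1-d},\qquad\lambda=\frac{\langle a,b\rangle}h,\qquad\mu=s-d .
\]
Then $\lambda\ge0$, and
\begin{equation}\label{eq:identities}
\mu=h+v-\ell,\qquad\mu\le1-d,\qquad r\mu\le h,\qquad d-d'=h'-\mu .
\end{equation}
Differentiation gives $\langle\nabla\Phi(a),b-a\rangle=r(\mu-\lambda)-(s-|a|)\log(1-d)$. The left side of~\eqref{eq:tangent} therefore equals
\[
\Theta=Q_s(d)-Q_s(d')+r(\mu-\lambda),
\]
and we must show that $\Theta\le\ell$. Since $Q_s'\le1$ everywhere, $Q_s'\ge0$ on $[0,s)$, and $d'\le s$, we have
\begin{equation}\label{eq:crude}
Q_s(d)-Q_s(d')\le(d-d')_+=(h'-\mu)_+ .
\end{equation}

\emph{Case 1: $\mu\le0$.} Here $r(\mu-\lambda)\le0$. Since $b\le a+(b-a)_+$ coordinatewise, we have $h'\le h+v$, that is, $h'-\mu\le\ell$. Thus~\eqref{eq:crude} gives $\Theta\le\ell$.

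\emph{Case 2: $\mu>0$ and $v\le1-d$.} Both $d$ and $d'$ are at most $s$, so $s-y\ge0$ between them. If $d'\le d$, then $\frac1{1-y}\le\frac1{1-d}$ on this interval. If $d'>d$, both this inequality and the orientation of the interval are reversed. In either case,
\[
Q_s(d)-Q_s(d')=\int_{d'}^d\frac{s-y}{1-y}\,dy\le\int_{d'}^d\frac{s-y}{1-d}\,dy=\frac{h'^2-\mu^2}{2(1-d)} .
\]
Consequently,
\begin{align*}
2(1-d)\Theta&\le h'^2-\mu^2+2h\mu-2\langle a,b\rangle=\|b-a\|^2-(\mu-h)^2\\
&\le v^2+\ell^2-(v-\ell)^2=2v\ell\le2(1-d)\ell .
\end{align*}

\emph{Case 3: $\mu>0$ and $v>1-d$.} By~\eqref{eq:identities}, $v>\mu$, and so $\ell>h$. If $h'\le\mu$, then~\eqref{eq:crude} gives $\Theta\le r\mu\le h<\ell$. Suppose that $h'>\mu$. Every coordinate satisfies $b_c^2\le(b_c-a_c)_+^2+2a_cb_c$. Summing gives $h'^2\le v^2+2h\lambda$, and hence
\[
h'\le v+\frac{h\lambda}v\le v+r\lambda .
\]
By~\eqref{eq:crude} and~\eqref{eq:identities},
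\[
\Theta\le h'-\mu+r\mu-r\lambda\le v-\mu+h=\ell .
\]
This proves~\eqref{eq:tangent}, and with it the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:structure}}\label{sec:proof-structure}

For $t\in[0,1]$, let $\Pr_t$ denote probability when the entries of $\vx$ are i.i.d.\ $\mathrm{Bernoulli}(t\rho)$. Define
\[
\Inf_j(t)=\rho\sum_{i=1}^M{\Pr}_t\big(f_j(\vx^{i\to0})\ne f_j(\vx^{i\to1})\big).
\]
Summing over the cells gives
\begin{equation}\label{eq:budget}
\frac1n\sum_j\Inf_j(t)\le\frac{k\nu}n\quad\text{for all }t,\qquad\frac1n\sum_j\Inf_j(1)=\frac{k\bar\nu}n .
\end{equation}

\textbf{Part (i).} For $E\subseteq\{0,1\}^M$, differentiating the product measure (the Margulis--Russo formula) gives
\begin{equation}\label{eq:russo}
\frac d{dt}{\Pr}_t(E)=\rho\sum_i\big[{\Pr}_t(\vx^{i\to1}\in E)-{\Pr}_t(\vx^{i\to0}\in E)\big]\le\rho\sum_i{\Pr}_t\big(\vx^{i\to0}\notin E,\ \vx^{i\to1}\in E\big).
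\end{equation}
We declare a value special if it is likely at \emph{some} load:
\[
H_j=\Big\{c\in\RR:\ \max_{0\le t\le1}{\Pr}_t(f_j=c)>\eta\Big\}.
\]
Apply~\eqref{eq:russo} to each of the finitely many level sets of $f_j$, integrate, and sum. This gives
\[
\eta|H_j|\le\sum_c\max_t{\Pr}_t(f_j=c)\le1+\int_0^1\Inf_j(t)\,dt ,
\]
and the bound on $\bar H$ follows from~\eqref{eq:budget}.

Let $J_j(t)=\Pr_t(f_j\notin H_j)$ and $V(t)=\frac1n\sum_jJ_j(t)$. Since $f_j(\bm0)\in H_j$, we have $V(0)=0$. By~\eqref{eq:russo} and~\eqref{eq:budget}, $V'(t)\le\kappa$, and so $V(t)\le\kappa t$. The event $\{f_j(\vx^{i\to0})\ne f_j(\vx^{i\to1})\}$ contains the two disjoint events
\[
\big\{f_j(\vx^{i\to0})\in H_j,\ f_j(\vx^{i\to1})\notin H_j\big\},\qquad
\big\{f_j(\vx^{i\to0})\notin H_j,\ f_j(\vx^{i\to1})\ne f_j(\vx^{i\to0})\big\}.
\]
By~\eqref{eq:russo}, the first contributes at least $J_j'(t)$ to $\Inf_j(t)$. For the second, apply Theorem~\ref{thm:iso} with $p=t\rho$ to the level sets $\{f_j=c\}$, $c\notin H_j$. Their probabilities satisfy $|a|=J_j(t)$ and $\|a\|\le\sqrt{\eta J_j(t)}$. Therefore, for $t>0$,
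\[
\Inf_j(t)\ge J_j'(t)+\frac{\psi(J_j(t))-\sqrt{\eta J_j(t)}}t .
\]
Average over $j$, using the convexity of $\psi$, the concavity of the square root, and $V(t)\le\kappa t$. We obtain
\[
V'(t)+\frac{\psi(V(t))}t\le\kappa+\sqrt{\frac{\eta\kappa}t}.
\]
The claim is trivial for $\kappa\ge\kappa^*$, so let $\kappa<\kappa^*$. The function $U(t)=\Gamma(\kappa t)$ satisfies $U'+\psi(U)/t=\kappa$ and $U(0)=0$. Since $\psi$ is increasing, $(V-U)'\le\sqrt{\eta\kappa/t}$ wherever $V>U$. Integrating from the last time at which $V\le U$ gives $V(1)\le\Gamma(\kappa)+2\sqrt{\eta\kappa}$.

\textbf{Part (ii).} Let $H_j=\{c:\Pr_1(f_j=c)>\eta\}$, so that $|H_j|\le1/\eta$, and let $J_j=\Pr_1(f_j\notin H_j)$. Apply Theorem~\ref{thm:iso} with $p=\rho$ to all the level sets of $f_j$. Here $|a|=1$ and $\|a\|\le1-J_j+\sqrt\eta$, so $\Inf_j(1)\ge J_j-\sqrt\eta$. Average over $j$ and use~\eqref{eq:budget}.

\textbf{Part (iii).} Let $H_j=\{b_j\}$, and let $m_j$ be the number of nonzero entries in row $j$ of $A$. Then $\Pr(f_j=b_j)\ge(1-\rho)^{m_j}$. The average of the $m_j$ is $M\bar\nu/n\le\kappa/\rho$, and Jensen's inequality completes the proof. \qed

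\subsection{Proof of Lemma~\ref{lem:info}}\label{sec:proof-info}

Write $s_j=f_j(\vx)$, $P_j=\Expt s_j^2$ and $J_j=\Pr(s_j\notin H_j)$. Let $D_j$ be the relative entropy of the law of $y_j$ with respect to $\mathcal N(0,P+\sigma^2)$. A direct computation gives
\[
I(s_j;y_j)=C+\frac{P_j-P}{2(P+\sigma^2)}-D_j .
\]
Hence $0\le\frac1n\sum_jD_j\le C-\bar I$.

By Pinsker's inequality, the characteristic functions of $y_j$ and of $\mathcal N(0,P+\sigma^2)$ differ by at most $\sqrt{2D_j}$. Dividing by the characteristic function of the noise, we find that the characteristic function $\varphi_j$ of $s_j$ satisfies
\[
|\varphi_j(\omega)|\le e^{-P\omega^2/2}+e^{\sigma^2\omega^2/2}\sqrt{2D_j}.
\]
Let $\omega$ be independent of $s_j$, with the triangular density on $[-\tau,\tau]$. This density is at most $1/\tau$. Its characteristic function is nonnegative and equals one at the origin. So, for every $c\in\RR$,
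\[
\Pr(s_j=c)\le\Expt e^{\mathrm i\omega(s_j-c)}\le\Expt|\varphi_j(\omega)|\le\alpha_j:=\frac{\sqrt{2\pi/P}}\tau+e^{\sigma^2\tau^2/2}\sqrt{2D_j}.
\]
It follows that $1-J_j\le\min\{1,|H_j|\alpha_j\}\le\sqrt{|H_j|\alpha_j}$. The Cauchy--Schwarz inequality gives $(1-V)^2\le\bar H\cdot\frac1n\sum_j\alpha_j$, and~\eqref{eq:info1} follows from the concavity of the square root.

For~\eqref{eq:info2}, let $\tilde s_j$ equal $s_j$ when $s_j\in H_j$, and a new symbol otherwise. Its entropy is at most $\log(1+|H_j|)$. Given $\tilde s_j$, the input is either known or has second moment at most $P_j/J_j$. Therefore
\[
I(s_j;y_j)\le\log(1+|H_j|)+\frac{J_j}2\log\Big(1+\frac{P_j}{J_j\sigma^2}\Big),
\]
where the last term is zero if $J_j=0$. This term is jointly concave in $(J_j,P_j)$ and nondecreasing in $P_j$. Averaging over $j$ gives
\[
\bar I\le\log(1+\bar H)+\frac V2\log\Big(1+\frac P{V\sigma^2}\Big)\le\log(1+\bar H)+VC+\frac V2\log\frac1V ,
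\]
and $\frac V2\log\frac1V\le\frac1{2e}$. \qed

\section{Binary cells: proof of Theorem~\ref{thm:binary}}\label{sec:binary}

Define $\beta(y)=-(1-y)\log(1-y)$ on $[0,\frac12]$, and extend it to $[0,1]$ by $\beta(y)=\beta(1-y)$. On $[0,\frac12]$ it is concave and increases from $0$ to $\frac12\log2$. Let $G(\kappa)$ denote the value claimed in the theorem, with $G(0)=0$. Then $G$ is continuous and nondecreasing, and $\mathcal I(p)=G(\beta(p))$ for all $p\in[0,1]$.

\textbf{Isoperimetry.} We claim that every Boolean function $f_j$ satisfies
\begin{equation}\label{eq:binary-iso}
\beta(\Expt f_j(\vx))\le\Inf_j(1),
\end{equation}
with $\Inf_j$ as in Section~\ref{sec:proof-structure}. For monotone functions, this follows from the biased edge-isoperimetric inequality; see~\cite{KK07}. For general functions we use Lemma~\ref{lem:tensor} with $D=[0,1]$, $\Phi=\beta$ and $\Lambda(w)=|w|$. Since $\beta(0)=\beta(1)=0$, it is enough to check~\eqref{eq:tangent}.

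By symmetry, assume $a>\frac12$. The left side of~\eqref{eq:tangent} is then $a-b-b\log a-\beta(b)$. There are three cases.
\begin{itemize}
\item If $b\ge a$, it equals $a-b+b\log(b/a)\le(b-a)(b/a-1)\le b-a$.
\item If $\frac12\le b<a$, it equals $a-b+b\log(b/a)\le a-b$.
\item If $b<\frac12$, concavity gives $\beta(b)\ge b\log2\ge-b\log a$, so it is again at most $a-b$.
\end{itemize}
This proves~\eqref{eq:binary-iso}.

\textbf{Converse.} We show that $G$ is concave. A binary-input symmetric channel is equivalent to a binary symmetric channel whose random crossover probability $\eps\in[0,\frac12]$ is revealed to the receiver~\cite{RU08}. Hence, for $0<p<\frac12$,
\[
\mathcal I'(p)=2\,\Expt\big[(1-2\eps)\operatorname{artanh}\big((1-2\eps)(1-2p)\big)\big],\qquad
G'(\beta(p))=\frac{\mathcal I'(p)}{1-2p}\cdot\frac{1-2p}{1+\log(1-p)} .
\]
Both factors are nonnegative. The first is nonincreasing in $p$, because $\operatorname{artanh}(t)/t$ is increasing. The derivative of the second has the sign of $2\log t-t$ at $t=1/(1-p)$, which is negative. As $G$ is constant beyond $\frac12\log2$, it is concave. By~\eqref{eq:binary-iso} and~\eqref{eq:budget},
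\[
\bar I=\frac1n\sum_jG\big(\beta(\Expt f_j)\big)\le\frac1n\sum_jG(\Inf_j(1))\le G(k\bar\nu/n).
\]
Inequality~\eqref{eq:fano} holds for any memoryless channel, so $\Ca(\kappa)\le G(\kappa)$.

\textbf{Achievability.} Let $p$ be as in the theorem, and take $0<R<\mathcal I(p)$. Put $\zeta=-\log(1-p)$ and $\theta=1-e^{-\zeta/K}$. Use the classes and blocks of Section~\ref{sec:encoder}, with $N=\lceil KL/R\rceil$ data cells per block. In the header, repeat each indicator $\bm1_{u\in T}$ in $\lceil\sqrt L\rceil$ cells. The header then occupies $o(N)$ cells and is misread with probability $o(1)$. Give each pair $(u,w)\in[K^2]\times[W]$ an independent pattern in $\{0,1\}^N$ with i.i.d.\ $\mathrm{Bernoulli}(\theta)$ entries. The data cells store the OR of the patterns of $(u,w_u)$, $u\in T$.

Given $T$ of size $m$, recovering the $w_u$ is a decoding problem for an $m$-user multiple access channel, a standard viewpoint in group testing~\cite{AJS19}. Denote its i.i.d.\ inputs by $X_1,\dots,X_m$ and its output by $Y$. The random coding theorem for this channel~\cite[Chapter~4]{EK11} gives an error probability, averaged over the codebooks, that vanishes for every tuple of messages, provided the common rate $R_0$ satisfies
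\[
|U|R_0<I(X_U;Y\,|\,X_{U^c})\qquad\text{for all nonempty }U\subseteq[m].
\]
The inputs are independent and play symmetric roles, so $I(X_i;Y\,|\,X_1,\dots,X_{i-1})$ is nondecreasing in $i$. The right side above is the sum of the last $|U|$ of these terms. It is therefore at least $\frac{|U|}mI(X_{[m]};Y)=\frac{|U|}m\mathcal I(1-e^{-\zeta m/K})$. We may take $R_0=R/K$, so the condition holds for all typical $m$ once $K$ is large. The count of errors in Section~\ref{sec:proof-achieve} now shows that the mean of $\BER$ over the patterns is $o_K(1)+o(1)$.

Consider flipping an entry of class $u$. With probability $1-O(1/K)$, all other entries of this class are zero. In that case, each data cell changes with probability $\theta(1-\theta)^{|T\setminus\{u\}|}$ over the patterns. In any case, it changes with probability at most $2\theta\le2\zeta/K$. The mean of $k\bar\nu/n$ is thus at most $\zeta e^{-\zeta}+o_K(1)+o(1)$, and $\zeta e^{-\zeta}=\beta(p)\le\kappa$.

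Let $K\to\infty$ slowly with $M$. For some $\delta\to0$, the means of $\BER$ and $k\bar\nu/n$ are then at most $\delta$ and $\kappa+\delta$. Some choice of patterns therefore satisfies
\[
\frac{k\bar\nu}n+\frac{\BER}{\sqrt\delta}\le\kappa+\delta+\sqrt\delta .
\]
For this choice, $\BER\to0$ and $\limsup k\bar\nu/n\le\kappa$, while the rate tends to $R$. \qed

\end{document}
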